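# Global Convergence of Trust-Region SQP-Filter Algorithms under Growth Conditions on the Hessian Approximations

Claude

*Autonomous unpublished manuscript*

**Abstract.** The convergence theorem of Fletcher, Gould, Leyffer, Toint, and Wächter [*SIAM J. Optim.*, 13 (2002), pp. 635–659] for their trust-region SQP-filter algorithm requires bounded Hessian approximations $H_k$. This requirement is replaced here by growth conditions. The other hypotheses (bounded iterates, successful restoration, well-scaled normal steps, Cauchy decrease) are kept, and the trust-region radius may change only by a bounded factor per iteration. It is proved that some limit point is feasible and either is first-order critical or violates the Mangasarian–Fromovitz condition, provided that $\|H_k\|=o(k^{1/(2+\mu)})$, where $\mu\in(0,1)$ is the exponent in the compatibility test. The order cannot be relaxed to $O(k^{1/(2+\mu)})$. Suppose further that the switching exponent is one, that restoration does not enlarge the radius, and that increases of the objective are at most proportional to the constraint violation. Then $\|H_k\|=O(k\log\log k)$ suffices, while no higher power of $\log\log k$ does. If the filter margins are also accumulated, Powell's condition from unconstrained optimization suffices, and it is best possible.

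**Key words.** nonlinear optimization, sequential quadratic programming, filter methods, quasi-Newton methods, convergence theory

**AMS subject classifications.** 90C30, 90C55, 65K05

## 1. Introduction

We study how fast the matrices in the quadratic models of a filter method may grow before global convergence is lost. The problem is

$$\begin{array}{ll}\text{minimize}& f(x)\\ \text{subject to}& c_{\mathcal E}(x)=0,\\ & c_{\mathcal I}(x)\ge 0,\end{array}\tag{1.1}$$

where $f$ and the finitely many $c_i$, $i\in\mathcal E\cup\mathcal I$, are smooth, possibly nonconvex, functions on $\mathbb R^n$.

Filter methods are due to Fletcher and Leyffer [4]. Fletcher, Gould, Leyffer, Toint, and Wächter [3, Theorem 3.14] proved global convergence of a trust-region sequential quadratic programming (SQP) filter method with inexact subproblem solutions, assuming that the model Hessians $H_k$ are bounded. Exact subproblem solutions are treated in [5]. Later work gave filter methods all of whose limit points are stationary [6, 7], a superlinearly convergent variant [11], linesearch versions [12], and a related funnel method [8]. We know of no analysis of a filter method for (1.1) that permits unbounded $H_k$.

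Boundedness is hard to establish for quasi-Newton matrices, whereas linear growth is often immediate. For instance, a BFGS update with the pair $(s,y)$ raises the norm of a positive definite matrix by at most $\|y\|^2/\langle y,s\rangle$. Hence $\|H_k\|=O(k)$ if the update is skipped unless this ratio is positive and below a fixed constant. Let

$$b_k\stackrel{\rm def}{=}1+\max_{j\le k}\|H_j\|.$$

For unconstrained trust-region methods, the analysis of Powell [9] covers linear growth and in fact needs only

$$\sum_{k}\frac1{b_k}=\infty.\tag{1.2}$$

Toint [10] extended this to convex constraints; see also [1]. Yuan [13] allowed growing matrices in composite nonsmooth minimization, and Diouane, Habiboullah, and Orban [2] obtained complexity bounds. These arguments use a function that decreases monotonically, which a filter method does not provide.

We show that (1.2) does not suffice for the algorithm of [3], and we give conditions that do. We keep the other hypotheses of [3] and let the radius change by at most a fixed factor per iteration. Theorem 3.10 then gives convergence in three cases.

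1. The algorithm of [3] is used, and $\liminf b_k/k^{1/(2+\mu)}=0$, where $\mu\in(0,1)$ is the exponent in its compatibility test. Growth of order $k^{1/3}$ is thus always allowed.
2. The switching exponent is one, restoration does not enlarge the radius, increases of $f$ are at most proportional to the constraint violation, and $b_k=O(k\log\log k)$. The filter is unchanged, and linear growth is covered.
3. The first three requirements of case 2 hold, the filter margins are accumulated as in section 2.2, and (1.2) holds.

Theorem 4.1 shows that the first and third growth conditions are sharp, and that the power of $\log\log k$ in the second cannot be raised.

## 2. A class of trust-region SQP-filter algorithms

### 2.1. The composite step

We use the framework of [3]. Write $f_k=f(x_k)$ and $g_k=\nabla f(x_k)$, let $A_{\mathcal E}$ and $A_{\mathcal I}$ be the constraint Jacobians, and let $\|\cdot\|$ be the Euclidean norm. The constraint violation and the model are

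$$\theta(x)=\max\Big[0,\ \max_{i\in\mathcal E}|c_i(x)|,\ \max_{i\in\mathcal I}-c_i(x)\Big],\qquad m_k(x_k+s)=f_k+\langle g_k,s\rangle+\tfrac12\langle s,H_ks\rangle,$$

with $H_k$ symmetric. Put $\theta_k=\theta(x_k)$. The subproblem $\mathrm{TRQP}(x_k,\Delta_k)$ is to minimize $m_k(x_k+s)$ subject to $\|s\|\le\Delta_k$ and

$$c_{\mathcal E}(x_k)+A_{\mathcal E}(x_k)s=0,\qquad c_{\mathcal I}(x_k)+A_{\mathcal I}(x_k)s\ge0.\tag{2.1}$$

A *normal step* $n_k$ is a solution of (2.1). As in [3], we require constants $\kappa_{\rm usc},\delta_n>0$ such that

$$n_k\text{ exists and }\|n_k\|\le\kappa_{\rm usc}\theta_k\quad\text{whenever }\theta_k\le\delta_n.\tag{2.2}$$

The subproblem is *compatible* if $n_k$ exists and

$$\|n_k\|\le\kappa_\Delta\Delta_k\min[1,\kappa_\mu\Delta_k^\mu].\tag{2.3}$$

In that case, let $\mathcal T_k$ be the set of $t$ with $\|t\|\le1$ for which $n_k+t$ satisfies (2.1), and define

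$$\chi_k=-\min_{t\in\mathcal T_k}\langle g_k+H_kn_k,t\rangle,\qquad \pi_k=-\min_{t\in\mathcal T_k}\langle g_k,t\rangle .$$

The trial step $s_k$ must be feasible for the subproblem and satisfy the Cauchy condition

$$m_k(x_k+n_k)-m_k(x_k+s_k)\ge\kappa_{\rm tmd}\,\chi_k\min\Big[\frac{\chi_k}{1+\|H_k\|},\Delta_k\Big].\tag{2.4}$$

Criticality is measured in [3] by $\chi_k$. We use $\pi_k$, because a large $H_k$ can make $H_kn_k$ cancel $g_k$ even when $n_k$ is small. Since

$$|\chi_k-\pi_k|\le\|H_kn_k\|,\tag{2.5}$$

the two measures agree asymptotically if $H_k$ is bounded and $\theta_k\to0$.

When the subproblem is not compatible, a *restoration procedure* supplies the next iterate, typically by reducing $\theta$. It may fail, for example by converging to an infeasible critical point of $\theta$.

### 2.2. The filter and its margins

A filter $\mathcal F$ is a list of pairs $(\theta_j,\phi_j)$ taken from earlier iterates. A pair $(\theta,\phi)$ is *acceptable* for $\mathcal F$ if

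$$\theta\le(1-\gamma_\theta)\theta_j\quad\text{or}\quad\phi\le\phi_j-\gamma_\theta\theta_j\qquad\text{for all }(\theta_j,\phi_j)\in\mathcal F.$$

An entry may be deleted if this does not change the set of acceptable pairs.

In [3], $\phi_k=f_k$. We allow the more general choice

$$\phi_k=f_k+\sigma_k,\qquad\sigma_k=\lambda\sum_{j\in\mathcal Z,\ j<k}\theta_j,$$

where $\lambda\ge0$ is fixed and $\mathcal Z$ is the set of iterations at which a pair is added. If $\lambda>0$, adding an entry with violation $\theta_j$ widens the margin in $f$ of every entry by $\lambda\theta_j$. We then say that the margins are *accumulated*. This costs one extra scalar of storage.

### 2.3. The algorithm

Let $\mathrm{pred}_k=m_k(x_k)-m_k(x_k+s_k)$. The *switching condition* is

$$\mathrm{pred}_k\ge\kappa_\theta\theta_k^\psi,\tag{2.6}$$

and when it holds we put $\rho_k=[f_k-f(x_k+s_k)]/\mathrm{pred}_k$.

**Algorithm 2.1: SQP-Filter Algorithm.**

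**Step 0: Initialization.** Choose $x_0$, $\Delta_0>0$, $H_0$, and constants $0<\gamma_0<\gamma_1<1\le\gamma_2$, $0<\eta_1\le\eta_2<1$, $\gamma_\theta,\kappa_\theta,\mu\in(0,1)$, $\kappa_\Delta,\kappa_{\rm tmd}\in(0,1]$, $\kappa_\mu>0$, $\psi>1/(1+\mu)$, $\lambda\ge0$, and $\kappa_f\in(0,\infty]$. Set $\mathcal F=\emptyset$, $\sigma_0=0$, and $k=0$.

**Step 1: Optimality.** Stop if $\theta_k=\chi_k=0$.

**Step 2: Compatibility.** If $\mathrm{TRQP}(x_k,\Delta_k)$ is compatible, go to Step 3. Otherwise add $(\theta_k,\phi_k)$ to $\mathcal F$ and set $\sigma_{k+1}=\sigma_k+\lambda\theta_k$. Use restoration to find $x_{k+1}$, $\Delta_{k+1}$, and $n_{k+1}$ such that $(\theta_{k+1},\phi_{k+1})$ is acceptable for $\mathcal F$ and the new subproblem is compatible. Stop if this fails, and otherwise go to Step 7.

**Step 3: Trial step.** Compute $s_k$. Set $\sigma^+=\sigma_k$ if (2.6) holds, and $\sigma^+=\sigma_k+\lambda\theta_k$ if it does not.

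**Step 4: Acceptance.** Reject the step in any of the following cases:

- (a) $(\theta(x_k+s_k),f(x_k+s_k)+\sigma^+)$ is not acceptable for $\mathcal F\cup\{(\theta_k,\phi_k)\}$;
- (b) (2.6) holds and $\rho_k<\eta_1$;
- (c) (2.6) fails and $f(x_k+s_k)>f_k+\kappa_f\theta_k$.

On rejection, keep $x_k,n_k,H_k,\sigma_k$, choose $\Delta_{k+1}\in[\gamma_0\Delta_k,\gamma_1\Delta_k]$, increment $k$, and go to Step 2.

**Step 5: Filter update.** If (2.6) fails, add $(\theta_k,\phi_k)$ to $\mathcal F$.

**Step 6: New iterate.** Set $x_{k+1}=x_k+s_k$ and $\sigma_{k+1}=\sigma^+$. Choose $\Delta_{k+1}$, with $\Delta_{k+1}\in[\Delta_k,\gamma_2\Delta_k]$ if (2.6) holds and $\rho_k\ge\eta_2$.

**Step 7: New model.** Choose $H_{k+1}$, increment $k$, and go to Step 1.

With $\lambda=0$ and $\kappa_f=\infty$, this is Algorithm 2.1 of [3], with $\gamma_1<1$ so that rejection does reduce the radius. That algorithm leaves $\Delta_{k+1}$ free in Step 2 and partly free in Step 6. We require

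$$\gamma_0\Delta_k\le\Delta_{k+1}\le\gamma_2\Delta_k\quad\text{for all }k.\tag{2.7}$$

Section 4 explains why some such rule is needed for unbounded $H_k$.

Let $\mathcal R$ be the set of restoration iterations and $\mathcal U$ the set of rejections. The remaining iterations belong to $\mathcal S_f$ if (2.6) holds and to $\mathcal S_\theta$ otherwise. Thus $\mathcal Z=\mathcal R\cup\mathcal S_\theta$.

Two consecutive iterations cannot both lie in $\mathcal R$. If $\theta_k=0$, then (2.2) and (2.4) give $n_k=0$ and (2.6). Hence $\theta_k>0$ for all $k\in\mathcal Z$. The acceptance tests give

$$\theta_k\le(1-\gamma_\theta)\theta_j\quad\text{or}\quad\phi_k\le\phi_j-\gamma_\theta\theta_j\tag{2.8}$$

whenever $j\in\mathcal Z$ and $k>j$, and also whenever $j\in\mathcal S_f$ and $k=j+1$. Finally,

$$\phi_k-\phi_{k+1}=f_k-f_{k+1}\ge\eta_1\mathrm{pred}_k\ge\eta_1\kappa_\theta\theta_k^\psi\quad\text{for }k\in\mathcal S_f,\tag{2.9}$$

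so $\phi_k$ can increase only at iterations in $\mathcal Z$.

## 3. Convergence to first-order critical points

We use the following assumptions.

**AS1.** The functions $f$ and $c_i$ have locally Lipschitz continuous gradients.

**AS2.** The iterates lie in a compact set $X$.

**AS3.** Conditions (2.2) and (2.7) hold, and (2.4) holds for $k\notin\mathcal R$.

Let $\theta^{\max}>0$ bound $\theta$ on $X$. Let $L\ge1$ bound the norms and Lipschitz constants of all the gradients on a ball containing every point within distance one of $X$. For $k\notin\mathcal R$, (2.1) gives

$$\theta_k\le L\|n_k\|.\tag{3.1}$$

If also $\Delta_k\le1$, Taylor's theorem gives

$$\theta(x_k+s_k)\le L\Delta_k^2,\qquad|f(x_k+s_k)-m_k(x_k+s_k)|\le Lb_k\Delta_k^2.\tag{3.2}$$

The two faster growth rates need one more assumption.

**AS4.** We have $\psi=1$, $\Delta_{k+1}\le\Delta_k$ for $k\in\mathcal R$, and, for some $\kappa_{\rm asc}>0$,

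$$f_{k+1}\le f_k+\kappa_{\rm asc}\theta_k\quad\text{for all }k\in\mathcal Z.\tag{3.3}$$

The algorithm need not know $\kappa_{\rm asc}$. Any finite $\kappa_f$ enforces (3.3) on $\mathcal S_\theta$. On $\mathcal R$, only small $\theta_k$ matter, since $f$ is bounded on $X$. Suppose that normal steps as in (2.2) are available at all nearly feasible points close to $X$. A normal step then reduces a small violation $\theta$ to at most $L\kappa_{\rm usc}^2\theta^2\le\theta/2$. Repeated normal steps therefore reach a point that is acceptable, and compatible for $\Delta_{k+1}=\Delta_k$, within distance $2\kappa_{\rm usc}\theta_k$ of $x_k$. This restoration procedure satisfies (3.3).

*In all lemmas of this section we suppose that Algorithm 2.1 does not stop, that AS1–AS3 hold, and that either $\lambda=0$ or AS4 holds.*

We first relate $\pi_k$ to criticality. A point is *first-order critical* if it satisfies the Karush–Kuhn–Tucker conditions. We abbreviate the Mangasarian–Fromovitz constraint qualification by MFCQ.

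**Lemma 3.1.** *Suppose that $x_k\to x_*$, $\theta_k\to0$, and $\pi_k\to0$ along a subsequence outside $\mathcal R$. Then $x_*$ is feasible, and it is first-order critical if it satisfies MFCQ.*

*Proof.* Feasibility follows by continuity. Suppose that MFCQ holds and $x_*$ is not critical. Farkas' lemma gives a descent direction for $f$ in the linearized cone. Adding a small multiple of the MFCQ direction and scaling, we obtain $d$ with

$$\|d\|<1,\quad\langle\nabla f(x_*),d\rangle<0,\quad A_{\mathcal E}(x_*)d=0,\quad c_{\mathcal I}(x_*)+A_{\mathcal I}(x_*)d>0.$$

Since $A_{\mathcal E}(x_*)$ has full row rank, the projections $d_k$ of $d$ onto the null spaces of $A_{\mathcal E}(x_k)$ converge to $d$. By (2.2), $n_k\to0$, so eventually $d_k\in\mathcal T_k$. Then $\pi_k\ge-\langle g_k,d_k\rangle$ is bounded away from zero, a contradiction. □

A constraint qualification is needed at this point even for bounded $H_k$, and one is implicit in the limit taken in [3, Lemma 3.2]. Indeed, for minimizing $x$ subject to $x^3\ge0$ with $H_k=0$, the iterates $x_k=(2/3)^k$ converge to a point that has no multiplier.

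Next we show that small ascents cannot add up to a large one. A geometric-sum argument of this kind is used by Gonzaga, Karas, and Vanti [6].

**Lemma 3.2.** *Suppose that AS4 holds. Then, for $j\le k$,*

$$\phi_k\le\phi_j+\frac{\kappa_{\rm asc}+\lambda}{\gamma_\theta}\max\{\theta_i\mid i\in\mathcal Z,\ j\le i<k\},\tag{3.4}$$

*where an empty maximum is zero. If $\lambda>0$, then $\sum_{k\in\mathcal Z}\theta_k<\infty$.*

*Proof.* Let $i_1$ be the last index minimizing $\phi_i$ over $j\le i\le k$. As long as $i_r<k$, let $i_{r+1}$ be the last index minimizing $\phi_i$ over $i_r<i\le k$. This sequence ends at $k$, and $\phi_{i_1}\le\phi_j$.

If $i_r<k$, then $\phi_i>\phi_{i_r}$ for $i_r<i\le k$. Hence $i_r\in\mathcal Z$, and (2.8) gives $\theta_{i_{r+1}}\le(1-\gamma_\theta)\theta_{i_r}$. Moreover,

$$\phi_{i_{r+1}}\le\phi_{i_r+1}\le\phi_{i_r}+(\kappa_{\rm asc}+\lambda)\theta_{i_r}.$$

Summing over $r$ proves (3.4). With $j=0$, it shows that $\phi_k$ is bounded above. Since $f_k$ is bounded below, $\sigma_k$ is bounded, which is the last claim. □

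Thus $\{\phi_k\}$ is bounded in all the cases we consider. We now sort the filter entries into *levels*

$$\mathcal Z_i=\{k\in\mathcal Z\mid\tau_{i+1}<\theta_k\le\tau_i\},\qquad\tau_i=(1-\gamma_\theta)^i\theta^{\max},\quad i\ge0.$$

**Lemma 3.3.** *If $\mathcal J\subseteq\mathcal Z_i$ and the values $\phi_k$, $k\in\mathcal J$, lie in an interval of length $\omega$, then*

$$\sum_{k\in\mathcal J}\theta_k\le\tau_i+\omega/\gamma_\theta.\tag{3.5}$$

*Consequently, the number of $k\in\mathcal Z$ with $\theta_k\ge\tau>0$ is $O(1+1/\tau)$.*

*Proof.* If $j<k$ both lie in $\mathcal Z_i$, the first alternative in (2.8) fails, so $\gamma_\theta\theta_j\le\phi_j-\phi_k$. Sum this over consecutive elements of any finite subset of $\mathcal J$, and bound the last violation by $\tau_i$. This proves (3.5). Since $\{\phi_k\}$ is bounded, it follows that $|\mathcal Z_i|=O(1/\tau_i)$. A geometric sum over the levels with $\tau_i\ge\tau$ gives the second claim. □

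The whole sequence approaches feasibility, whatever the matrices $H_k$. We adapt an argument of Wächter and Biegler [12].

**Lemma 3.4.** *We have $\lim_{k\to\infty}\theta_k=0$.*

*Proof.* If all large $k$ lie in $\mathcal U$, then $\Delta_k\to0$, and the claim follows from (2.3) and (3.1). Otherwise, since rejections do not move the iterate, it suffices to consider $\mathcal Z$ and $\mathcal S_f$. Lemma 3.3 deals with $\mathcal Z$. If $\mathcal Z$ is finite, then $\phi_k$ is eventually nonincreasing, and (2.9) deals with $\mathcal S_f$.

Let $\mathcal Z$ be infinite, and suppose that $\theta_k\ge\tau>0$ for infinitely many $k\in\mathcal S_f$. Put $\phi_*=\liminf_{k\in\mathcal Z}\phi_k$ and $\alpha=\eta_1\kappa_\theta\tau^\psi$. Choose $j\in\mathcal Z$ with $\theta_j<\tau$ and $\phi_j\le\phi_*+\alpha/2$. Each such $k>j$ has $\phi_k\le\phi_j$ by (2.8). By (2.9), the first $\ell\in\mathcal Z$ after $k$ satisfies

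$$\phi_\ell\le\phi_k-\alpha\le\phi_*-\alpha/2.$$

There are infinitely many such $\ell$, contradicting the definition of $\phi_*$. □

The remaining lemmas describe a run that stays away from criticality, in that

$$\pi_k\ge\epsilon\quad\text{for all }k\ge k_0,\ k\notin\mathcal R,\tag{3.6}$$

for some $\epsilon\in(0,1]$ and some $k_0$. By Lemma 3.4, we may take $k_0$ so large that $\theta_k\le\delta_n$ for $k\ge k_0$. Constants, including those in $O(\cdot)$, may depend on the run and on $\epsilon$, but not on the iteration index.

**Lemma 3.5.** *Suppose that (3.6) holds. There are $\kappa_1,\kappa_2>0$ such that, for $k\ge k_0$ with $k\notin\mathcal R$,*

$$\theta_k\le\kappa_1\min[1/b_k,\Delta_k]\quad\text{implies}\quad\mathrm{pred}_k\ge\kappa_2\min[1/b_k,\Delta_k].$$

*Proof.* Set $\kappa_2=\kappa_{\rm tmd}\epsilon^2/8$, $\kappa_1=\kappa_2/((L+1)\kappa_{\rm usc})$, and $\alpha=\min[1/b_k,\Delta_k]$. By (2.2), $(L+1)\|n_k\|\le\kappa_2\alpha$. Hence $\|H_kn_k\|\le\kappa_2\le\epsilon/2$, and (2.5) gives $\chi_k\ge\epsilon/2$. The right-hand side of (2.4) is therefore at least $2\kappa_2\alpha$. On the other hand,

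$$|m_k(x_k+n_k)-m_k(x_k)|\le(L+1)\|n_k\|\le\kappa_2\alpha .$$

Subtracting proves the claim. □

We now bound the radii and the filter entries from below. The first two parts of the proof follow [3, Lemmas 3.5–3.9], with the dependence on $b_k$ made explicit. The bound (3.7) is the analogue of Powell's in [9].

**Lemma 3.6.** *Suppose that (3.6) holds. There is $\kappa_3>0$ such that*

$$\Delta_k\ge\kappa_3/b_k\quad\text{for all }k,\tag{3.7}$$

$$\theta_k\ge\kappa_3/b_k^{1+\mu}\quad\text{for }k\in\mathcal Z,\tag{3.8}$$

$$\max[\theta_k,\mathrm{pred}_k]\ge\kappa_3/b_k\quad\text{for }k\ge k_0,\ k\notin\mathcal R.\tag{3.9}$$

*Proof.* We choose constants $1\ge\delta_1\ge\delta_2\ge\delta_3>0$ in turn.

*Small radii give good steps.* Let $k\ge k_0$, $k\notin\mathcal R$, and $b_k\Delta_k\le\delta_1$. By (3.1) and (2.3), $\theta_k\le L\kappa_\Delta\kappa_\mu\Delta_k^{1+\mu}$. For small $\delta_1$, Lemma 3.5 therefore gives $\mathrm{pred}_k\ge\kappa_2\Delta_k$. Since $\psi(1+\mu)>1$, condition (2.6) holds for small $\delta_1$. By (3.2), $|\rho_k-1|\le L\delta_1/\kappa_2$. After a further reduction of $\delta_1$ we thus have

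$$\rho_k\ge\eta_2,\qquad f_k-f(x_k+s_k)\ge\eta_2\kappa_2\Delta_k\ge\gamma_\theta\theta_k.$$

Hence either $k\in\mathcal S_f$ and $\Delta_{k+1}\ge\Delta_k$, or the step is rejected by an earlier entry $j\in\mathcal Z$. In the latter case $\phi_k\ge f(x_k+s_k)+\sigma_k>\phi_j-\gamma_\theta\theta_j$, so that (2.8) and (3.2) give

$$\theta_k\le(1-\gamma_\theta)\theta_j<\theta(x_k+s_k)\le L\Delta_k^2.\tag{3.10}$$

In both cases $\theta_{k+1}\le L\Delta_k^2$.

*Small radii do not cause restoration.* Let $k>k_0$ and $b_k\Delta_k\le\delta_2\le\gamma_0\delta_1$, and suppose that $k\in\mathcal R$. Then $k-1\notin\mathcal R$, and $b_{k-1}\Delta_{k-1}\le\delta_1$ by (2.7). The preceding part and (2.2) give

$$\|n_k\|\le\kappa_{\rm usc}L\Delta_{k-1}^2\le\kappa_{\rm usc}L\gamma_0^{-2}\Delta_k^2 .$$

Since $\mu<1$, this implies (2.3) when $\delta_2$ is small, a contradiction.

*Filter entries.* By the first two parts, every $k\in\mathcal Z$ with $k>k_0$ has $\Delta_k>\delta_2/b_k$. If $k\in\mathcal R$, the failure of (2.3) gives

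$$\kappa_{\rm usc}\theta_k\ge\|n_k\|>\kappa_\Delta\min[1,\kappa_\mu](\delta_2/b_k)^{1+\mu}.$$

If $k\in\mathcal S_\theta$, Lemma 3.5 and the failure of (2.6) give either $\theta_k>\kappa_1\delta_2/b_k$ or $\kappa_\theta\theta_k^\psi>\kappa_2\delta_2/b_k$. Now $1/\psi<1+\mu$, and the finitely many earlier entries have positive violation. Hence there is $\kappa>0$ with $\theta_k\ge\kappa/b_k^{1+\mu}$ for all $k\in\mathcal Z$.

*Radii.* Choose $\delta_3$ with $L\delta_3^2\le(1-\gamma_\theta)\kappa$. If $k>k_0$ and $b_k\Delta_k\le\delta_3$, every earlier entry $j$ satisfies

$$L\Delta_k^2\le(1-\gamma_\theta)\kappa/b_k^2\le(1-\gamma_\theta)\theta_j.$$

Thus (3.10) is impossible, and $\Delta_{k+1}\ge\Delta_k$. Together with (2.7), this gives

$$b_{k+1}\Delta_{k+1}\ge\min[b_k\Delta_k,\gamma_0\delta_3]\quad\text{for all }k>k_0 .$$

Hence $b_k\Delta_k$ is bounded away from zero. This proves (3.7) and (3.8) for small $\kappa_3$. After reducing $\kappa_3$ if necessary, Lemma 3.5 gives (3.9). □

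These bounds limit the number of iterations that can be performed with matrices of a given size.

**Lemma 3.7.** *Suppose that $\lambda=0$ and (3.6) holds. Then $K=O(b_K^{2+\mu})$.*

*Proof.* Put $b=b_K$, $\tau=\kappa_3/b$, and $\alpha=\min[\eta_1,\gamma_\theta]\tau$. Let $\omega=\max_Xf-\min_Xf$. We count the iterations $k_0\le k<K$.

By (3.8) and Lemma 3.3, $O(b^{1+\mu})$ of them lie in $\mathcal Z$. Only $O(b)$ of these have $\theta_k\ge\tau$.

Call $k\in\mathcal S_f$ *productive* if $f_k-f_{k+1}\ge\alpha$, and *idle* otherwise. The objective does not increase on an interval of iterations that avoids $\mathcal Z$. Each such interval thus contains at most $\omega/\alpha=O(b)$ productive iterations, which gives $O(b^{2+\mu})$ in all.

An idle iteration has $\mathrm{pred}_k<\tau$ by (2.9), and hence $\theta_k\ge\tau$ by (3.9). It decreases $f$ by less than $\gamma_\theta\theta_k$, so $\theta_{k+1}\le(1-\gamma_\theta)\theta_k$ by (2.8). Disregard rejections, and group consecutive idle iterations into maximal chains. Each chain has length $O(1+\log b)$.

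To count the chains, let $i<i'$ be the first iterations of two successive ones. There are three cases.

- The interval $[i,i')$ meets $\mathcal Z$, and its first element $j$ in $\mathcal Z$ has $\theta_j\ge\tau$. This happens $O(b)$ times, and $f_{i'}\le f_i+\omega$.
- The interval meets $\mathcal Z$, and this first element has $\theta_j<\tau$. This happens $O(b^{1+\mu})$ times. Since $\theta_{i'}\ge\tau$, (2.8) gives $f_{i'}\le f_j\le f_i$.
- The interval avoids $\mathcal Z$. It then contains a productive iteration, so $f_{i'}\le f_i-\alpha$.

Adding these inequalities shows that the third case happens at most $\omega(1+O(b))/\alpha=O(b^2)$ times. The number of idle iterations is therefore $O(b^2(1+\log b))=O(b^{2+\mu})$.

Finally, let $U$ be the number of rejections before iteration $K$. We have shown that $K-U=O(b^{2+\mu})$. By (2.7) and (3.7),

$$\kappa_3/b\le\Delta_K\le\Delta_0\gamma_1^U\gamma_2^{K-U},$$

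so $U=O(b^{2+\mu})$ as well. □

Under AS4, the partial sums in (1.2) are controlled by the total violation entered in the filter.

**Lemma 3.8.** *Suppose that AS4 and (3.6) hold. There is $\kappa_4>0$ such that, for all $K$,*

$$\sum_{k<K}\frac1{b_k}\le\kappa_4\Big(1+\sum_{k\in\mathcal Z,\ k<K}\theta_k\Big).\tag{3.11}$$

*Proof.* All sums below are restricted to $k<K$. Let $\Theta=\sum_{\mathcal Z}\theta_k$ and $\mathcal S=\mathcal S_f\cup\mathcal S_\theta$. For $k\in\mathcal S$ with $k\ge k_0$, (3.9) gives

$$\kappa_\theta\kappa_3/b_k\le\max[\kappa_\theta\theta_k,\mathrm{pred}_k].$$

Since $\psi=1$, this maximum equals $\kappa_\theta\theta_k$ on $\mathcal S_\theta$ and is at most $(f_k-f_{k+1})/\eta_1$ on $\mathcal S_f$. By (3.3),

$$\sum_{\mathcal S_f}(f_k-f_{k+1})\le f_0-f_K+\kappa_{\rm asc}\Theta .$$

Hence $\sum_{\mathcal S}1/b_k=O(1+\Theta)$.

To treat the rejections, define

$$V_k=\frac1{b_k}\log\frac{b_k\Delta_k}{\gamma_0\kappa_3}\ge0 .$$

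By (2.7) and (3.7), $b_k\Delta_{k+1}\ge\gamma_0\kappa_3$. Using $b_{k+1}\ge b_k$ and $\log y\le y-1$, we obtain

$$V_{k+1}\le\frac1{b_k}\log\frac{b_k\Delta_{k+1}}{\gamma_0\kappa_3}+\frac1{b_{k+1}}\log\frac{b_{k+1}}{b_k}\le V_k+\frac1{b_k}\log\frac{\Delta_{k+1}}{\Delta_k}+\frac1{b_k}-\frac1{b_{k+1}}.$$

Restoration does not enlarge the radius, so summation gives

$$|\log\gamma_1|\sum_{\mathcal U}\frac1{b_k}\le V_0+1+\log\gamma_2\sum_{\mathcal S}\frac1{b_k}.$$

Finally, each positive $k\in\mathcal R$ has $k-1\in\mathcal S\cup\mathcal U$ and $1/b_k\le1/b_{k-1}$. Thus $\sum_{\mathcal R}1/b_k\le1+\sum_{\mathcal S\cup\mathcal U}1/b_k$, and (3.11) follows. □

If $\lambda>0$, the right-hand side of (3.11) is bounded. If $\lambda=0$, it may diverge, because one decrease of $f$ can pay the margins on many levels at once. The next lemma limits this effect.

**Lemma 3.9.** *Suppose that $\lambda=0$, AS4 holds, and $b_k=O(k\log\log k)$. Then (3.6) cannot hold.*

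*Proof.* Suppose that it does. Let $K_\ell=2^{2^\ell}$, and call $K_\ell\le k<K_{\ell+1}$ the $\ell$th block. Let $\omega_\ell$ be the difference between the largest and smallest $f_k$ in this block. Let $T_\ell$ be the largest violation entered in the filter during the block, or zero if there is none.

By (3.8), the entries of block $\ell$ occupy $O(2^\ell)$ levels. By (3.5), the sum of their violations is $O(1+2^\ell\omega_\ell)$. The growth condition implies that $\sum_{k<K_\ell}1/b_k$ is at least a positive multiple of $2^\ell/\ell$. Thus (3.11), divided by $2^\ell$, gives

$$\frac1\ell=O\Big(\ell\,2^{-\ell}+\sum_{j<\ell}2^{j-\ell}\omega_j\Big),\qquad\ell\ge1.$$

Summing over $\ell\le N$, we find that $\log N=O(1+\sum_{j<N}\omega_j)$.

Apply (3.4) from $K_j$ to a maximizer of $f_k$ in block $j$, and again from a minimizer to $K_{j+1}$. This yields

$$\omega_j\le f_{K_j}-f_{K_{j+1}}+2\kappa_{\rm asc}T_j/\gamma_\theta .$$

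The differences telescope, and so

$$\log N=O\Big(1+\sum_{j<N}T_j\Big).\tag{3.12}$$

On the other hand, (3.4) and Lemma 3.4 give $\limsup f_k\le\liminf f_k$, so $f_k$ converges. Let $M_i=\sum_{k\in\mathcal Z_i}\theta_k$. The levels are disjoint, so only finitely many of them meet any given initial segment of the iterations. By (3.5), it follows that $M_i\to0$. The nonzero $T_j$ come from distinct entries, and only $O(\log N)$ levels have $\tau_i>1/N$. Hence

$$\sum_{j<N}T_j\le1+\sum_{i:\ \tau_i>1/N}M_i=o(\log N),$$

which contradicts (3.12). □

We can now state the main result.

**Theorem 3.10.** *Suppose that Algorithm 2.1 is applied to (1.1), that it neither stops at a critical point nor fails in restoration, and that AS1–AS3 hold. Suppose also that one of the following holds:*

1. *$\lambda=0$ and $\displaystyle\liminf_{k\to\infty}b_k/k^{1/(2+\mu)}=0$;*
2. *$\lambda=0$, AS4 holds, and $b_k=O(k\log\log k)$;*
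3. *$\lambda>0$, AS4 holds, and $\sum_k1/b_k=\infty$.*

*Then*

$$\lim_{k\to\infty}\theta_k=0\qquad\text{and}\qquad\liminf_{k\to\infty,\ k\notin\mathcal R}\pi_k=0 .$$

*In particular, every limit point is feasible, and at least one is first-order critical or violates MFCQ.*

*Proof.* The first limit is Lemma 3.4. Infinitely many iterations lie outside $\mathcal R$, so (3.6) holds if the second limit fails. In case 1 this contradicts Lemma 3.7, and in case 2 it contradicts Lemma 3.9. In case 3, Lemmas 3.2 and 3.8 give $\sum_k1/b_k<\infty$, again a contradiction. The last statement follows from AS2 and Lemma 3.1. □

Case 1 applies to the algorithm of [3] with any admissible $\psi$ and any restoration procedure that respects (2.7). Cases 2 and 3 apply to every updating formula that increases $\|H_k\|$ by a bounded amount per iteration, such as the safeguarded BFGS update of section 1.

## 4. Sharpness of the growth conditions

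All our examples use the problem

$$\text{minimize }u\quad\text{subject to}\quad c(x)=w-v^2=0,\qquad x=(u,v,w,z)\in\mathbb R^4 .\tag{4.1}$$

Here $\nabla f=e_1$ is orthogonal to $\nabla c=(0,-2v,1,0)^T\ne0$. Thus MFCQ holds at every feasible point, $\pi_k=1$, and no point is critical. The iterates and trial points will be bounded, so it is immaterial that the objective is unbounded below.

We always take the normal step of least norm, which satisfies $\|n_k\|\le\theta_k$. By a *failing run* we mean an infinite run of Algorithm 2.1 on (4.1), from a suitable $x_0$ and $\Delta_0$, that satisfies AS1–AS3 and in which every trial step is a global minimizer of its subproblem.

**Theorem 4.1.** *Fix the constants of Algorithm 2.1, with $\kappa_{\rm tmd}\le\frac12$. Let $h_k\ge2$ be a nondecreasing sequence.*

1. *If $\lambda=0$ and $\gamma_2>1$, then for every $a>0$ there is a failing run with $b_k\le a\,k^{1/(2+\mu)}$ for all large $k$.*
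2. *If $\lambda=0$, $\kappa_f\ge1$, and $\sum_k1/(h_k\log h_k)<\infty$, there is a failing run with $b_k\le h_k$ for all large $k$. Its matrices are positive semidefinite, it has no rejections or restorations, and it satisfies AS4 if $\psi=1$.*
3. *If $\sum_k1/h_k<\infty$, then for any $\lambda\ge0$ there is a failing run with $b_k\le h_k$ and $\mathcal Z=\emptyset$.*

*Proof of part 1.* Let $\kappa=\max[1/\gamma_0,2/\sqrt{\eta_1}]$. For $B>0$ put

$$\tau=2\kappa_\Delta\kappa_\mu(\kappa/B)^{1+\mu}.$$

For all sufficiently large $B$ we have

$$B\ge2,\qquad\gamma_2^B\ge B,\qquad\tau\le\min[1/B,\kappa_\Delta,\kappa_\Delta\kappa_\mu],\qquad\kappa_\theta\tau^\psi\le1/(2B).$$

Given such a $B$, an integer $N\ge B$, and a target $\xi$, we describe a cycle of four phases. It starts at $(\xi+(N+1)/B,0,0,0)$ with a radius in $[1/B,1]$.

*Descent.* Take $N$ steps $-e_1/B$ with $H_k=Be_1e_1^T$. Each minimizes the model, keeps feasibility, and has $\mathrm{pred}_k=1/(2B)$ and $\rho_k=2$. It is therefore accepted. Set $\Delta_{k+1}=\min[\gamma_2\Delta_k,1]$, so that the radius reaches one.

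*Loss of feasibility.* With the same matrix, take the step $(-1/B,\sqrt\tau,0,0)$, and keep the radius. This step also solves the subproblem and has $\rho_k=2$. It leads to the pair $(\theta,f)=(\tau,\xi)$, and it is accepted if that pair is acceptable for the filter.

*Rejections.* Now let $H_k=-Be_4e_4^T$. We have $\|n_k\|=\tau/\sqrt{1+4\tau}\in(\tau/2,\tau]$. Hence the subproblem is compatible for $\Delta_k=1$, and compatibility implies $\Delta_k>\kappa/B$. For a compatible radius, put $r^2=\Delta_k^2-\|n_k\|^2$. Then $1+B^2r^2>\kappa^2>4$, and a global minimizer of the subproblem is

$$s_k=n_k-e_1/B+\sqrt{r^2-1/B^2}\,e_4 .$$

It satisfies

$$\mathrm{pred}_k=\frac{1+B^2r^2}{2B}\ge\kappa_\theta\tau^\psi,\qquad\rho_k=\frac2{1+B^2r^2}<\eta_1,$$

so it is rejected. Multiply the radius by $\gamma_0$ and repeat until compatibility fails. The radius then still exceeds $\gamma_0\kappa/B\ge1/B$.

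*Restoration.* The pair $(\tau,\xi)$ enters the filter. Restoration keeps the radius and returns the starting point of the next cycle. That point is feasible, and hence acceptable and compatible.

Every trial step in the cycle has $\chi_k=1$, and the left-hand side of (2.4) is at least $1/(2B)$. Thus (2.4) holds.

Fix $M\ge1$ and a large $B_0$. In stage $m=0,1,\dots$, use $B_m=B_0(1-\gamma_\theta)^{-m/(1+\mu)}$, the corresponding $\tau$, and $N=\lceil MB_m\rceil$. Perform $\lceil1/\tau\rceil$ cycles with targets $0,-\tau,-2\tau,\dots$. Each new pair is acceptable to the earlier entries of its own stage, because $f$ is lower by at least $\tau$. It is acceptable to those of earlier stages, because $\tau$ falls by the factor $1-\gamma_\theta$ from stage to stage. All targets lie in $[-1,0]$, so the iterates are bounded.

Stage $m$ contains at least

$$MB_m/\tau=MB_m^{2+\mu}/(2\kappa_\Delta\kappa_\mu\kappa^{1+\mu})$$

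iterations, and $b_k=1+B_{m+1}$ during stage $m+1$. Hence $b_k^{2+\mu}/k\le C/M$ after stage 0, with $C$ independent of $M$. Taking $M$ large proves part 1.

*Proof of part 2.* Fix an integer $Q\ge\max[2,1/(1-\gamma_\theta)]$. Let $B_k$ be the largest power $Q^m$, $m\ge1$, with $7Q^m\le h_k$, or let $B_k=Q$ if there is none. Then $B_k$ is nondecreasing, tends to infinity, and satisfies $\sum_k1/(B_k\log B_k)<\infty$.

Starting from $p_0=\theta_0=0$, define

$$p_{k+1}=p_k-\theta_k+1/B_k .\tag{4.2}$$

Call $p_{k+1}$ a *record* if it exceeds $p_0,\dots,p_k$. If it is a record, let $\theta_{k+1}$ be the largest of $1,Q^{-1},Q^{-2},\dots$ of which $p_{k+1}$ is an integer multiple. Otherwise let $\theta_{k+1}=0$. By induction, $p_{k+1}$ and $\theta_{k+1}$ are integer multiples of $1/B_k$. In particular, $\theta_k>0$ implies $\theta_k\ge1/B_k$, and hence $\theta_{k+1}=0$.

Define

$$x_k=(-p_k,\ v_k,\ v_k^2-\theta_k,\ 0),\qquad H_k=B_ka_ka_k^T,\qquad a_k=e_1-\nabla c(x_k).$$

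Here $v_0=0$ and $v_{k+1}=v_k\pm\sqrt{\theta_{k+1}}$, with the sign chosen to keep $|v_{k+1}|\le1$. Then $\theta(x_k)=\theta_k$ and $\|a_k\|^2\le6$, so $b_k\le7B_k\le h_k$ for large $k$. The steps $s_k=x_{k+1}-x_k$ satisfy (2.1) and $\|s_k\|\le4$. Keep the radius constant, at least 4, and so large that the right-hand side of (2.3) is at least one.

*The steps solve their subproblems.* If $s$ satisfies (2.1) and has first component $y$, then

$$m_k(x_k+s)-f_k=y+\tfrac12B_k(y-\theta_k)^2 .$$

This is minimized at $y=\theta_k-1/B_k$, which is the first component of $s_k$. Hence $\mathrm{pred}_k=1/(2B_k)-\theta_k$. Moreover $\chi_k=|1-B_k\theta_k|$, and the left-hand side of (2.4) is $\chi_k^2/(2B_k)$. Since $\|H_k\|\ge B_k$, (2.4) holds.

*The steps are accepted.* If $\theta_k>0$, then $\mathrm{pred}_k<0$, the trial point is feasible, and $f_{k+1}\le f_k+\theta_k$. The step is accepted, and $(\theta_k,-p_k)$ enters the filter.

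If $\theta_k=0$, then (2.6) holds, $\rho_k=2$, and $f$ decreases. It remains to compare an infeasible trial point with each entry $(\theta_j,-p_j)$. If $\theta_{k+1}<\theta_j$, then $\theta_{k+1}\le\theta_j/Q\le(1-\gamma_\theta)\theta_j$. Otherwise the record $p_{k+1}$ and the smaller number $p_j$ are both multiples of $\theta_j$, so $f_{k+1}\le f_j-\theta_j$. The trial point is acceptable in either case.

*The iterates are bounded.* Suppose that $N_m$ iterations have $B_k=Q^m$, and that $\nu_m$ of them produce records. Each of these records exceeds the previous maximum by exactly $Q^{-m}$. Multiplied by $Q^m$, they are therefore consecutive integers. By (4.2), passing from one of them, $p_j$, to the next takes $1+Q^m\theta_j$ iterations. Here $Q^m\theta_j$ is the largest power of $Q$, up to $Q^m$, that divides $Q^mp_j$.

Let $r=\lceil m/2\rceil$. For $0\le i<r$, exactly $Q^{r-i}(1-1/Q)$ of any $Q^r$ consecutive integers are divisible by $Q^i$ but not by $Q^{i+1}$. The sum of $Q^m\theta_j$ over $Q^r$ consecutive records is thus at least $rQ^r/2$. Omitting the last record leaves at least $\nu_m/Q^r-1$ disjoint groups of this size, so

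$$N_m\ge\tfrac12r(\nu_m-Q^r).$$

It follows that

$$\sup_kp_k=\sum_{m\ge1}\frac{\nu_m}{Q^m}\le\sum_{m\ge1}Q^{-\lfloor m/2\rfloor}+4\sum_{m\ge1}\frac{N_m}{mQ^m}.$$

The last sum equals $\log Q\sum_k1/(B_k\log B_k)$ and is finite. Also, $p_k$ never falls more than one below its previous maximum. Hence $\{x_k\}$ is bounded.

*Proof of part 3.* This is the familiar unconstrained obstruction; compare [9, 10]. Start at the origin, keep $\Delta_k=1$, and take $H_k=(h_k-1)e_1e_1^T$ and $s_k=-e_1/(h_k-1)$. As in the descent phase of part 1, every step solves its subproblem, satisfies (2.4), and is accepted. The iterates are feasible, and they converge because the step lengths are summable. □

For any $\varepsilon>0$, part 2 applies to a sequence with $h_k=k(\log\log k)^{1+\varepsilon}$ for large $k$. The resulting run satisfies (1.2). Thus the hypothesis $\lambda>0$ cannot be dropped from case 3 of Theorem 3.10.

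Part 1 also explains the rule (2.7). If restoration could return an arbitrarily large radius, the rejection phase of each cycle could be made arbitrarily long. If it could return an arbitrarily small one, each cycle could be preceded by any number of very short descent steps. Either freedom permits failure with $b_k$ tending to infinity as slowly as one wishes.

## 5. Conclusion and perspectives

Under the radius rule (2.7), the bounded-Hessian assumption in the convergence theorem of [3] can be replaced by $\liminf b_k/k^{1/(2+\mu)}=0$, and this condition is sharp. It is stricter than Powell's condition because a filter lets the objective rise again after it has been reduced. Under AS4, which limits each rise to a multiple of the violation, growth of order $k\log\log k$ is admissible. Accumulating the margins then recovers Powell's condition exactly. None of these safeguards inspects or alters $H_k$.

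The matrices in section 4 are chosen adversarially, so the examples do not show that any particular quasi-Newton formula fails. Whether one does is a natural next question. For $\lambda=0$ under AS4, we have identified the critical power of $\log\log k$, but we have not characterized all admissible growth sequences. The effect of the two safeguards on local convergence and on practical performance also remains to be studied.
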